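# The Shortest Confidence Bands under Bandwidth Snooping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armstrong and Kolesár protect kernel confidence intervals against a search over bandwidths by enlarging the critical value. If the largest bandwidth is $t$ times the smallest, their intervals are about $2\sqrt{2\log\log t}$ standard errors long. We ask how short intervals with this protection can be when the target is the parameter of interest and it is not known at which bandwidth bias sets in. The critical value can be replaced by the average of a uniform and a pointwise one, which halves the length as $t\to\infty$. In a normal regression model we find the minimal length up to an additive error that tends to zero: it is $\sqrt{2\log\log t}+z_{1-\alpha}$ standard errors. The remaining penalty is due to reporting a single interval. With two intervals, the minimal total length is $\sqrt{2\log\log\log\log t}+z_{1-\alpha}$, and each further interval adds exactly two logarithms.

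## 1 Introduction

Regression discontinuity (RD) estimates are routinely plotted against the bandwidth, because one rarely knows how large the bandwidth can be before bias matters. If a bandwidth is then picked from the plot, the conventional confidence interval (CI) can undercover. Armstrong and Kolesár (2018a), henceforth AK, correct this by reporting
$$\hat\theta(h)\pm c_{1-\alpha}(t,k)\,se(h),\qquad h\in[\underline h,\overline h].$$
Here $k$ is the kernel, $t=\overline h/\underline h$, and $c_{1-\alpha}(t,k)$ is the $1-\alpha$ quantile of the largest absolute $t$-statistic in the limit. They show that $c_{1-\alpha}(t,k)=\sqrt{2\log\log t}+o(1)$ as $t\to\infty$. This critical value is exact for intervals centered at $\hat\theta(h)$. This paper asks whether a band of a different shape could be shorter.

We first state the protection to be preserved. Let $\theta$ be the parameter of interest, and suppose that the bias is negligible for bandwidths up to some unknown $h^*$. Call a family of sets $C(h)$ *snooping-proof* if
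$$P\big(\theta\in C(h)\text{ for all }h\in[\underline h,h^*]\big)\ge 1-\alpha, \tag{1}$$
whatever $h^*$ is and whatever the bias is beyond it. The AK band has this property asymptotically, by their Corollary 3.1 applied to $[\underline h,h^*]$. It matters that (1) is required for every $h^*$. If it were required only for $h^*=\overline h$, one could report the conventional CI for $\overline h$ at every bandwidth, and the plot would serve no purpose.

To see that shorter bands exist, take a pointwise critical value $z$ and a uniform critical value $K$, and put
$$S(h')=\big[\hat\theta(h')\pm z\,se(h')\big]\cap\bigcap_{h\le h'}\big[\hat\theta(h)\pm K\,se(h)\big],\qquad C(h)=\operatorname{conv}\bigcup_{h'\ge h}S(h'). \tag{2}$$
Property (1) holds as soon as $S(h^*)$ covers $\theta$ with probability $1-\alpha$. Now let $h\le h_1\le h_2$. A point of $S(h_1)$ is within $z\,se(h_1)$ of $\hat\theta(h_1)$, and a point of $S(h_2)$ is within $K\,se(h_1)$ of it. If standard errors fall with the bandwidth, $C(h)$ therefore has length at most $(K+z)\,se(h)$ in every sample. The effective critical value is $(K+z)/2$, which is about half of AK's when $t$ is large.

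Our main result determines how far such improvements can go. Let $L_m$ be the minimal total length, in standard errors, of a snooping-proof band that reports at most $m$ intervals at each bandwidth. In a normal regression model with an arbitrary fixed design, with $t$ now the ratio of the extreme variances, we show that
$$L_m=\sqrt{2\log^{(2m)}t}+z_{1-\alpha}+o(1). \tag{3}$$
Here $\log^{(j)}$ is the $j$-fold iterated logarithm and $z_{1-\alpha}$ is the one-sided normal critical value. The only other condition is that the bandwidths considered leave no large gaps. The error is uniform in $m$ as $\log^{(2m)}t\to\infty$, and the lower bound covers all procedures, including nonlinear and randomized ones.

For $m=1$, (3) says that the factor of two gained by (2) is the best possible. For $m\ge2$, it says that the familiar $\sqrt{\log\log t}$ rate applies only to convex confidence sets. About $\frac12\log^*t$ intervals are necessary and sufficient for a length that does not grow with $t$, where $\log^*t$ is the number of logarithms needed to bring $t$ down to one.

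These limits are approached slowly. With the uniform kernel and $t=100$, a crude calibration of (2) replaces AK's 95% critical value of 3.02 by 2.81 in the worst case, and by at most 2.54 on average when there is no bias. The results for $m\ge 2$ describe the nature of the penalty and are not meant as a recommendation for practice.

Section 2 gives the intuition, Section 3 the formal results, and Section 4 two applications. Section 5 concludes. Proofs are in the appendix.

### 1.1 Related literature

The AK critical value has been carried over to other estimators, for example by Ma and Yu (2020). We know of no earlier lower bound for problem (1), and of no earlier improvement on AK's leading constant for a given estimator. Low (1997), Cai and Low (2004) and Armstrong and Kolesár (2018b) bound the length of a single CI that is valid over a given class. Problem (1) instead concerns a family of CIs, each tied to its own assumption, that must cover jointly.

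Iterated logarithms are known to be unavoidable in two neighboring problems. One is adaptive testing (Spokoiny, 1996; Armstrong, 2015). The other is time-uniform estimation (Farrell, 1964; Darling and Robbins, 1967; Duchi and Haque, 2024), which corresponds to letting $C(h)$ depend only on observations inside the window. Our sets use observations outside the window to decide where to place the intervals, although their validity rests on no assumption about those observations.

Several ingredients are borrowed. Intersecting CIs across bandwidths goes back to Lepski (1990) and Goldenshluger and Nemirovski (1997), and the union in (2) is a form of closed testing (Marcus, Peritz and Gabriel, 1976). Reporting a short list of candidates is familiar from list-decodable estimation (Charikar, Steinhardt and Valiant, 2017). Our lower bound uses a standard truncated likelihood ratio calculation (Burnashev and Begmatov, 1990; Ingster and Suslina, 2003). Its induction on $m$ is similar in spirit to round elimination in communication complexity (Miltersen et al., 1998).

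## 2 Derivation of the bound in a simple case

This section is heuristic. Consider $N\asymp\log t$ bandwidths, ordered from largest to smallest, with the standard error doubling at each step. With the uniform kernel, the changes in $\hat\theta(h)$ from one step to the next are independent and normal. If there is no bias, the largest standardized change is about $K=\sqrt{2\log N}$.

Suppose the plot is flat, jumps by nearly $K$ standard errors at some $h$, and is then flat again. The jump may be noise, in which case $\theta$ is near the earlier level. Or all larger bandwidths may be biased, in which case $\theta$ is near the later level. The data cannot separate these explanations, so $C(h)$ must contain both levels. An interval doing so has length about $K$ standard errors. A symmetric band has length $2K$ because it also extends in the opposite direction, where no larger bandwidth has suggested a value.

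With two intervals, one can put a short interval around each level. The levels remain visibly apart for about $\log K$ further steps, until the standard error has grown to the size of the gap. During these steps, a second ambiguous jump of about $\sqrt{2\log\log K}$ standard errors can occur. There are then three levels to cover, and one interval must span two of them. The extra interval has thus replaced the range $t$ by a range of order $K^2\asymp\log\log t$. Iterating gives the leading term of (3).

With no limit on the number of intervals, one can report the union of the conventional CIs at $h$ and at all larger bandwidths on the grid. Its total length is at most $2z_{1-\alpha/2}(1+\frac12+\frac14+\cdots)$ standard errors, regardless of $N$.

## 3 General setup and main result

We observe
$$Y_i=f(x_i)+\sigma_i\varepsilon_i,\qquad i=1,\dots,n,$$
where the $x_i$ are fixed, the $\sigma_i>0$ are known, and the $\varepsilon_i$ are independent standard normal. The parameter $\theta(f)$ is linear in $f$. Write $\langle f,g\rangle=\sum_i f(x_i)g(x_i)/\sigma_i^2$.

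The researcher considers a finite set $\mathcal H$ of bandwidths with extremes $\underline h$ and $\overline h$. The assumption that justifies bandwidth $h$ is $f\in\mathcal F(h)$. In the leading example, $\mathcal F(h)$ consists of the functions that are linear on each side of the cutoff within distance $h$ and unrestricted elsewhere.

**Assumption 3.1.** *The $\mathcal F(h)$ are linear spaces with $\mathcal F(h')\subseteq\mathcal F(h)$ for $h\le h'$. For each $h$ there is $q_h\in\mathcal F(h)$ with $\langle q_h,q_h\rangle>0$ and $\langle q_h,f\rangle=\theta(f)$ for all $f\in\mathcal F(h)$.*

The weighted least squares estimator under $\mathcal F(h)$ is $\hat\theta(h)=\sum_i q_h(x_i)Y_i/\sigma_i^2$, and its variance is $v(h)=\langle q_h,q_h\rangle$. For $h\le h'$, Assumption 3.1 gives the familiar identity of Hausman (1978),
$$\operatorname{cov}\big(\hat\theta(h),\hat\theta(h')\big)=\langle q_h,q_{h'}\rangle=\theta(q_{h'})=v(h'). \tag{4}$$
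Hence $v$ is nonincreasing, and for every $f$ we may write
$$\hat\theta(h)=E_f\hat\theta(h)+B(v(h))$$
with $B$ a standard Brownian motion. In this model we measure the range of the search by $t=v(\underline h)/v(\overline h)$.

**Assumption 3.2.** *Adjacent elements $h<h'$ of $\mathcal H$ satisfy $v(h)\le\kappa\, v(h')$.*

This assumption is used only for the lower bound. Some such condition is needed, since a search over two bandwidths has bounded cost however far apart they are.

An *$(m,L)$-band* is a possibly randomized family $\{C(h)\}_{h\in\mathcal H}$ in which each $C(h)$ is always a union of at most $m$ closed intervals, of total length at most $L\sqrt{v(h)}$. It is *snooping-proof* if, for every $h^*\in\mathcal H$ and every $f\in\mathcal F(h^*)$,
$$P_f\big(\theta(f)\in C(h)\text{ for all }h\le h^*\big)\ge1-\alpha. \tag{5}$$
Let $L_m$ be the infimum of the $L$ for which a snooping-proof $(m,L)$-band exists. Let $\exp^{(j)}$ denote the inverse of $\log^{(j)}$.

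**Theorem 3.1.** *Fix $\alpha\in(0,1/2)$, $\kappa>1$ and $\epsilon>0$. There is a number $\bar u$, depending only on these constants, such that under Assumptions 3.1 and 3.2,*
$$\Big|L_m-\sqrt{2\log^{(2m)}t}-z_{1-\alpha}\Big|\le\epsilon$$
*for every $m\ge1$ with $t\ge\exp^{(2m)}\bar u$.*

**Corollary 3.1.** *Under the same assumptions, for every sufficiently large fixed $L$, the smallest $m$ for which a snooping-proof $(m,L)$-band exists is $\frac12\log^*t+O(1)$. The bound on the remainder depends only on $\alpha$, $\kappa$ and $L$.*

The proof gives somewhat more in both directions. The lower bound holds even if each of the $m$ intervals is separately allowed length $L\sqrt{v(h)}$. The band attaining the upper bound does not need exact unbiasedness: it satisfies (5) whenever the bias is at most a small constant times the standard error on $[\underline h,h^*]$ (Lemma A.1). The lower bound does use the fact that $\mathcal F(h)$ leaves $f$ free outside the window, and we make no claim about classes defined by a global smoothness bound.

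The one-sided quantile appears in a two-sided problem for the following reason. The length constraint binds only when a value inherited from much larger bandwidths lies about $K$ standard errors away. The set must then be cut short on the opposite side of $\hat\theta(h)$. Which side is cut is almost independent of the error in $\hat\theta(h)$, so all of $\alpha$ can be spent on one tail.

### 3.1 Practical implementation

The band (2) is simpler than the one used to prove Theorem 3.1, and it applies to any kernel and to a continuum of bandwidths. We now allow $z$ and $K$ in (2) to depend on the bandwidth at which they are applied. Let $\mathbb H$ be AK's limit process, which is centered, Gaussian and continuous, with correlation
$$r(h,h')=\frac{\int k(u/h)k(u/h')\,du}{\sqrt{hh'}\int k(u)^2\,du}.$$
By definition, $c_{1-\alpha}(t,k)$ is the $1-\alpha$ quantile of $\sup_{1\le h\le t}|\mathbb H(h)|$.

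**Theorem 3.2.**

*(i) Let $se(h)$ be nonincreasing and $z(h)+K(h)=2c$ for all $h$. The set $C(h)$ in (2) has length at most $2c\,se(h)$. It contains $\theta$ for all $h\le h^*$ whenever $T(h)=(\hat\theta(h)-\theta)/se(h)$ satisfies*
$$|T(h^*)|\le z(h^*)\quad\text{and}\quad |T(h)|\le K(h)\ \text{ for all }h\le h^*. \tag{6}$$

*(ii) Let $k$ be a kernel satisfying AK's Assumption 3.2(i), and let $t>1$. There are $c<c_{1-\alpha}(t,k)$ and functions $z,K$ on $[1,t]$ with $z+K=2c$ such that, with $T=\mathbb H$, (6) has probability at least $1-\alpha$ for every $h^*\in[1,t]$.*

*(iii) Under Assumption 3.1, let $se=\sqrt v$, let $0<z\le K$ be constants, and let $f\in\mathcal F(h^*)$. If $h^*=\overline h$, or if $v(h)\ge(2K/z)^2v(h^*)$, then the expected length of $C(h)$ is at most $2(z+1/z)\sqrt{v(h)}$.*

Part (ii) shows that, for problem (1), the AK critical value can be strictly lowered for every kernel and every finite range. Part (iii) shows that the worst-case length is approached only near the bandwidth at which bias begins. If estimated standard errors are not monotone, the length bound in (i) holds with $\sup_{h'\ge h}se(h')$ in place of $se(h)$.

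A calibration that needs only AK's tables is as follows.

1. Split $\alpha=\alpha_1+\alpha_2$, for example $0.05=0.04+0.01$.
2. Set $z=z_{1-\alpha_1/2}$ and $K=c_{1-\alpha_2}(t,k)$.
3. Report (2). An empty $C(h)$ rejects the hypothesis that the bias is negligible up to $h$.

By part (i) and Bonferroni's inequality, this band satisfies (1) asymptotically whenever the conventional CI is valid at $h^*$ and AK's Corollary 3.1 applies on $[\underline h,h^*]$. Normal errors and known variances are not needed. As $t\to\infty$, the ratio of $(K+z)/2$ to $c_{1-\alpha}(t,k)$ tends to $1/2$ for every kernel.

Table 1 shows the result of this split for local linear RD estimators. The split is too crude to help with the triangular kernel at moderate $t$. There, the improvement guaranteed by part (ii) requires calibrating (6) directly.

**Table 1.** Worst-case half-length in standard errors at the 95% level, with $z=2.054$. The values of $c_{0.95}$ and $K=c_{0.99}$ are taken from AK's tables.

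| $t$ | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|
| Uniform kernel, AK | 2.71 | 2.81 | 2.89 | 2.98 | 3.02 |
| Uniform kernel, band (2) | 2.66 | 2.72 | 2.75 | 2.79 | 2.81 |
| Triangular kernel, AK | 2.35 | 2.44 | 2.52 | 2.60 | 2.65 |
| Triangular kernel, band (2) | 2.50 | 2.53 | 2.57 | 2.61 | 2.63 |

## 4 Applications

### 4.1 Regression discontinuity and kink designs

Let $\mathcal F(h)$ be the functions that are polynomials of degree at most $p$ on $[-h,0)$ and on $[0,h]$. Inside the window, $f(x)=w(x)'\pi$ for the usual vector $w(x)$ of $2p+2$ regressors. The jump in the level or in a derivative is $\theta(f)=a'\pi$ for a known vector $a\neq0$.

Suppose $\Gamma_h=\sum_{|x_i|\le h}w(x_i)w(x_i)'/\sigma_i^2$ is invertible at $\underline h$. Then Assumption 3.1 holds with
$$q_h(x)=a'\Gamma_h^{-1}w(x)\,1\{|x|\le h\},$$
and $\hat\theta(h)$ is the precision-weighted local polynomial estimator with the uniform kernel. A sample has finitely many distinct windows, so taking $\mathcal H$ finite loses nothing. For a jump in levels and a regular design, $v(h)$ is nearly proportional to $1/h$, so that $t\approx\overline h/\underline h$.

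A local polynomial estimator using any other kernel supported on the window has variance at least $v(h)$, by the Gauss–Markov theorem. No choice of kernel therefore closes the factor of two between the AK band and $L_1$.

### 4.2 Nested sets of controls

Let $\mathcal F(h)$ be spanned by a treatment variable and a set of controls that shrinks as $h$ grows, and let $\theta$ be the coefficient on the treatment. If $\tilde D_h\neq0$ is the residual from the weighted projection of the treatment on the controls, Assumption 3.1 holds with $q_h=\tilde D_h/\langle\tilde D_h,\tilde D_h\rangle$. Property (5) then requires joint coverage in all specifications that omit no relevant control. Under Assumption 3.2, the cost in Theorem 3.1 depends only on the ratio of the extreme variances, and not on the number of specifications tried.

## 5 Conclusion

A band for the parameter of interest has to insure against bandwidth snooping in only one direction at a time. Using this fact halves the length of the AK band as the range of bandwidths grows, and no band made of single intervals does better. What remains of the penalty is the cost of covering, with one interval, values suggested by different bandwidths. Formula (3) gives that cost for every number of intervals.

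## Appendix A: Proof of Main Result

### A.1 Upper Bound

**Lemma A.1.** *Fix $\alpha\in(0,1/2)$ and $\epsilon\in(0,1)$. There is $\bar u=\bar u(\alpha,\epsilon)$ with the following property. If Assumption 3.1 holds, $u\ge\bar u$, $m\ge1$ and $t\le\exp^{(2m)}u$, then some $(m,\sqrt{2u}+z_{1-\alpha}+5\epsilon)$-band satisfies (5) for all $h^*$ and $f$ such that*
$$|E_f\hat\theta(h)-\theta(f)|\le\epsilon\sqrt{v(h)}\quad\text{for all }h\le h^*. \tag{7}$$

*Proof.* **Constants.** Define $\eta>0$ by $2\eta=\alpha-\Phi(-z_{1-\alpha}-\epsilon)$. For $r\ge1$ let
$$g(r)=\max\big\{M,\ \sqrt{2\log\log (r\vee e)}+2\epsilon\big\}.$$
Kolmogorov's test (Itô and McKean, 1965) states that if $\psi>0$ is increasing and $\int^\infty\psi(r)e^{-\psi(r)^2/2}\,dr/r<\infty$, then almost surely $|B(r)|\le\psi(r)\sqrt r$ for all large $r$. It applies to $\psi(r)=\sqrt{2\log\log r}+\epsilon$. We can therefore fix $M\ge2$ so large that
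$$P\big(|B(r)|\le(g(r)-\epsilon)\sqrt r\text{ for all }r\ge1\big)\ge1-\eta. \tag{8}$$
Note that $g$ is nondecreasing and $g(1)=M$. Next fix $\delta\in(0,1)$ so small that, for independent standard normal $N_1$ and $N_2$,
$$P\big(\sqrt\delta\,|N_1|+\sqrt{1-\delta}\,N_2>z_{1-\alpha}+\epsilon\big)\le\alpha-\eta. \tag{9}$$

Put $u_\ell=\exp^{(2\ell)}u$ for $\ell\ge0$. Let $s_0=1$ and $s_\ell=u_\ell^2$ for $\ell\ge1$. Then $s_m\ge t$ and $\log\log s_{\ell+1}=u_\ell+\log2$. Set
$$K=g(s_1),\qquad L=K+z_{1-\alpha}+2\epsilon,$$
so that $L=\sqrt{2u}+z_{1-\alpha}+4\epsilon+o(1)$ as $u\to\infty$.

**Construction.** Redefine
$$S(h')=\bigcap_{h\le h'}\Big[\hat\theta(h)\pm g\big(v(h)/v(h')\big)\sqrt{v(h)}\Big].$$
Let $h_1\le h_2$, $y_1\in S(h_1)$ and $y_2\in S(h_2)$. The constraints at bandwidth $h_1$ alone give
$$|y_1-y_2|\le\big[M+g\big(v(h_1)/v(h_2)\big)\big]\sqrt{v(h_1)}. \tag{10}$$
Let $S'(h_1)$ consist of those $y_1\in S(h_1)$ that lie within $L\sqrt{v(h_1)}$ of every point of every $S(h_2)$ with $h_2\ge h_1$ and $v(h_1)/v(h_2)\le s_1$. Define $C(h)=\bigcup_{\ell=0}^{m-1}C^\ell(h)$, where
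$$C^\ell(h)=\operatorname{conv}\bigcup\big\{S'(h'):h'\ge h,\ s_\ell\le v(h)/v(h')\le s_{\ell+1}\big\}.$$
Since $s_m\ge t$, the set $C(h)$ contains $S'(h')$ for every $h'\ge h$.

**Length.** By the definition of $S'$, the interval $C^0(h)$ has length at most $L\sqrt{v(h)}$. For $\ell\ge1$ and large $u$, (10) bounds the length of $C^\ell(h)$ by
$$[M+g(s_{\ell+1})]\sqrt{v(h)/s_\ell}\le 2u_\ell^{-1/2}\sqrt{v(h)}.$$
As $\sum_{\ell\ge1}u_\ell^{-1/2}\to0$ when $u\to\infty$, the total length is as claimed, uniformly in $m$.

**Coverage.** Fix $h^*$ and $f$ satisfying (7). The construction is equivariant under shifts and changes of scale, so we may take $\theta(f)=0$ and $v(h^*)=1$. It suffices to show that $P(0\in S'(h^*))\ge1-\alpha$. By (7) and (8), $P(0\notin S(h^*))\le\eta$.

Suppose that $0\in S(h^*)\setminus S'(h^*)$. Then there are $h'\ge h^*$ with $v(h')\ge1/s_1$ and $y\in S(h')$ with $|y|>L$. Since $|y-\hat\theta(h^*)|\le g(1/v(h'))\le K$, we have $\operatorname{sign}(y)\hat\theta(h^*)>L-K$. By (7),
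$$\operatorname{sign}(y)\,B(1)>z_{1-\alpha}+\epsilon. \tag{11}$$
Also $|\hat\theta(h^*)|\le M$, so $g(1/v(h'))>L-M$. For large $u$ we have $L-M\ge g(1/\delta)$, and hence $v(h')<\delta$.

We now show that $\operatorname{sign}(y)$ is determined by $B$ on $[0,\delta]$. For $h''$ with $v(h'')\le\delta$, let $\tilde S(h'')\supseteq S(h'')$ be obtained by keeping only the constraints at bandwidths $h$ with $v(h)\le\delta$. Let $D$ be the union of the $\tilde S(h'')$ with $1/s_1\le v(h'')\le\delta$. Inequality (10) holds for these sets too, so $D$ has diameter at most $M+K<2L$. It cannot meet both $(L,\infty)$ and $(-\infty,-L)$.

Put $\xi=1$ if $D$ meets $(L,\infty)$, and $\xi=-1$ otherwise. For the given $f$, $\xi$ is a function of $B$ on $[0,\delta]$. Since $y\in D$, we have $\operatorname{sign}(y)=\xi$. Thus (11) implies
$$|B(\delta)|+\xi\,(B(1)-B(\delta))>z_{1-\alpha}+\epsilon.$$
The second term on the left is $N(0,1-\delta)$ and independent of the first. By (9), this event has probability at most $\alpha-\eta$. ∎

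### A.2 Lower Bound in a Sequence Model

Fix $\lambda>1$ and positive weights $d_1,\dots,d_J$ with $d_{j+1}\le\lambda d_j$. We observe $Z\sim N(\mu,I_J)$, together with an independent auxiliary variable whose law does not depend on $\mu$. Let $\theta(\mu)=\sum_jd_j\mu_j$.

An *$m$-procedure* is a family of data-dependent sets $C_1,\dots,C_J$ in which $C_j$ is a union of at most $m$ closed intervals, each shorter than $\lambda d_j$. Let $j(\mu)$ be the last nonzero coordinate of $\mu$, with $j(0)=1$, and define the coverage event
$$E(\mu)=\{\theta(\mu)\in C_i\text{ for all }i\ge j(\mu)\}.$$

**Lemma A.2.** *Fix $0<b<z_{1-\alpha}$. There are constants $R_1$ and $\bar\lambda$, depending only on $\alpha$ and $b$, with the following property. For each $\lambda\ge\bar\lambda$ there are integers $J_1<J_2<\cdots$ satisfying*
$$J_1=R_1\big\lceil e^{(\lambda-b)^2/2}\big\rceil,\qquad \lambda J_{m+1}\le\exp^{(2)}(\lambda J_m), \tag{12}$$
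*such that, for every $m$, all weights as above with $J=J_m$, and every $m$-procedure, some $\mu\ge0$ with $\|\mu\|_1\le J_m$ has $P_\mu(E(\mu))<1-\alpha$.*

*Proof.* Let $\beta=\Phi(-b)>\alpha$, $\gamma=(\alpha+\beta)/2$ and $\alpha_m=\alpha+2^{1-m}(\gamma-\alpha)$. We prove by induction the stronger statement with $\alpha_m$ in place of $\alpha$.

Both parts of the induction are by contradiction and follow one plan. We split the coordinates into $R$ consecutive *stages* and build vectors $0=\mu^0\le\mu^1\le\dots\le\mu^R$, with $\mu^{k+1}-\mu^k$ nonzero and supported on stage $k+1$. Define
$$A_k=\big\{C_i\cap(-\infty,\theta(\mu^k)]\ne\emptyset\text{ for every }i\text{ after stage }k\big\},\qquad p_k=P_{\mu^k}(A_k).$$
Since $A_{k+1}\supseteq A_k\cup E(\mu^{k+1})$,
$$p_{k+1}\ge P_{\mu^{k+1}}(A_k)+P_{\mu^{k+1}}\big(E(\mu^{k+1})\setminus A_k\big). \tag{13}$$
We will choose $\mu^{k+1}$ so that $p_{k+1}\ge p_k+\eta$ for a fixed $\eta>0$. With $R=\lfloor1/\eta\rfloor+1$, this gives the contradiction $p_R>1$.

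**One interval.** Let $\eta=(\beta-\gamma)/2$ and $R=R_1=\lfloor1/\eta\rfloor+1$. Give each stage $N=\lceil e^{(\lambda-b)^2/2}\rceil$ coordinates. Suppose that $P_\mu(E(\mu))\ge1-\gamma$ for all $\mu\ge0$ with $\|\mu\|_1\le J_1$.

Given $\mu^k$, let
$$W=\frac1N\sum_{j}e^{\lambda Z_j-\lambda^2/2}\,1\{Z_j\le\lambda-b\},$$
where $j$ runs over stage $k+1$. Under $P_{\mu^k}$ the terms are independent, $EW=\Phi(-b)=\beta$, and
$$\operatorname{var}(W)\le\frac{e^{\lambda^2}\Phi(-\lambda-b)}{N}\le\frac{e^{\lambda^2-(\lambda+b)^2/2-(\lambda-b)^2/2}}{\lambda+b}\le\frac1\lambda.$$
Let $e_j$ denote the $j$th basis vector. Since $W$ is at most the average of the likelihood ratios of $P_{\mu^k+\lambda e_j}$ to $P_{\mu^k}$,
$$\frac1N\sum_jP_{\mu^k+\lambda e_j}(A_k)\ge E_{\mu^k}[W1_{A_k}]\ge\beta p_k-\lambda^{-1/2}.$$
Choose a $j$ whose term is at least the average, and put $\mu^{k+1}=\mu^k+\lambda e_j$. For large $\lambda$ we have $\lambda\le N$, so $\|\mu^{k+1}\|_1\le J_1$.

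The events $A_k$ and $E(\mu^{k+1})$ are disjoint, since on both $C_j$ would contain two points at least $\lambda d_j$ apart. For $\lambda^{-1/2}\le\eta$, (13) and $p_k\le1$ give
$$p_{k+1}\ge\beta p_k-\eta+1-\gamma\ge p_k+(\beta-\gamma)-\eta=p_k+\eta.$$

**Removing one interval.** Assume the statement for $m$. Put
$$\eta=\frac{\alpha_m-\alpha_{m+1}}2,\qquad R=\lfloor1/\eta\rfloor+1,\qquad\Lambda=\lambda^{J_m+1},\qquad N=\big\lceil e^{4\Lambda^2}/\eta^2\big\rceil.$$
Let each stage consist of $N$ *blocks* of $J_m+1$ consecutive coordinates, so that $J_{m+1}=RN(J_m+1)$.

We first check (12). Since $J_m\ge m$, we have $1/\eta=2^{m+1}/(\gamma-\alpha)\le\Lambda$ for large $\lambda$. Hence
$$\lambda J_{m+1}\le4\Lambda^5e^{4\Lambda^2}\le\exp(\Lambda^3),\qquad\log\Lambda^3=3(J_m+1)\log\lambda\le\lambda J_m.$$
These inequalities hold for all $\lambda$ above a threshold that does not depend on $m$.

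Suppose that an $(m+1)$-procedure has $P_\mu(E(\mu))\ge1-\alpha_{m+1}$ for all $\mu\ge0$ with $\|\mu\|_1\le J_{m+1}$. Given $\mu^k$, we claim that some block of stage $k+1$ satisfies
$$P_{\mu^k+\omega}(A_k)\ge p_k-\eta\quad\text{for every }\omega\text{ supported on the block with }\|\omega\|_2\le2\Lambda. \tag{14}$$
If not, choose a violating $\omega$ in each block. Under $P_{\mu^k}$ the $N$ corresponding likelihood ratios are independent, with mean one and variance at most $e^{4\Lambda^2}$. Their average is therefore within $\eta$ of one in $L^1$. So the average of the $N$ probabilities of $A_k$ is at least $p_k-\eta$, a contradiction.

Fix a block satisfying (14). Let $j_0$ be its first coordinate and $\mathcal I$ the set of its other $J_m$ coordinates. Put $\mu'=\mu^k+\Lambda e_{j_0}$, and for $i\in\mathcal I$ define
$$C_i'=\begin{cases}\big(C_i-\theta(\mu')\big)\cap[0,\infty)&\text{on }A_k,\\ \emptyset&\text{otherwise.}\end{cases}$$
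On $A_k$, one of the intervals making up $C_i$ contains a point no larger than $\theta(\mu^k)$. Its length is less than
$$\lambda d_i\le\Lambda d_{j_0}=\theta(\mu')-\theta(\mu^k),$$
so it lies entirely below $\theta(\mu')$. Hence $C_i'$ is a union of at most $m$ intervals.

Consider the means $\mu'+\nu$ with $\nu$ supported on $\mathcal I$. The coordinates outside $\mathcal I$ have a law free of $\nu$ and can be absorbed into the auxiliary variable. So $(C'_i)_{i\in\mathcal I}$ is an $m$-procedure for $\nu$. By the induction hypothesis, some $\nu\ge0$ with $\|\nu\|_1\le J_m$ gives its coverage event probability less than $1-\alpha_m$.

Put $\mu^{k+1}=\mu'+\nu$. Then $\|\mu^{k+1}-\mu^k\|_1\le\Lambda+J_m\le2\Lambda$. Thus (14) applies, and $\|\mu^{k+1}\|_1\le2R\Lambda\le J_{m+1}$. The coverage event of the reduced procedure contains $E(\mu^{k+1})\cap A_k$, so
$$P_{\mu^{k+1}}\big(E(\mu^{k+1})\setminus A_k\big)\ge(1-\alpha_{m+1})-(1-\alpha_m)=2\eta.$$
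With (13) and (14), this gives $p_{k+1}\ge p_k+\eta$. ∎

### A.3 Proof of Theorem 3.1 and Corollary 3.1

*Proof of Theorem 3.1.* Let $u=\log^{(2m)}t$. We may assume that $\epsilon<\min\{1,z_{1-\alpha}\}$. The upper bound is Lemma A.1 applied with $\epsilon/5$.

For the lower bound, put
$$b=z_{1-\alpha}-\epsilon/3,\qquad\lambda=\sqrt{2u}+b-\epsilon/3,\qquad\rho=\lambda^2/(2\kappa).$$
For large $u$ we have $\lambda\ge\bar\lambda$, $\rho\ge2$, and
$$\log(\lambda J_1)=\tfrac12\big(\sqrt{2u}-\epsilon/3\big)^2+O(\log u)\le u.$$
By (12), $\lambda J_m\le\exp^{(2m-1)}u=\log t$. Since $\log(\kappa\rho)\le\lambda$, it follows that $(\kappa\rho)^{J_m}\le t$. None of the thresholds on $u$ depends on $m$.

Let $h_0=\overline h$, and let $h_j$ be the largest bandwidth with $v(h_j)\ge\rho\,v(h_{j-1})$. By Assumption 3.2, $v(h_j)\le\kappa\rho\,v(h_{j-1})$, so $h_1>\dots>h_{J_m}$ all exist. Define
$$d_j=\sqrt{v(h_j)-v(h_{j-1})},\qquad\phi_j=(q_{h_j}-q_{h_{j-1}})/d_j.$$
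Then $d_j^2\ge(1-1/\rho)v(h_j)$ and $d_{j+1}^2\le2\kappa\rho\,d_j^2=\lambda^2d_j^2$. By (4), the $\phi_j$ are orthonormal and $\theta(\phi_j)=d_j$. Also $\phi_j\in\mathcal F(h_j)$.

The function $f_\mu=\sum_j\mu_j\phi_j$ therefore lies in $\mathcal F(h_{j(\mu)})$ and has $\theta(f_\mu)=\sum_jd_j\mu_j$. Under $f_\mu$, the statistics $Z_j=\sum_i\phi_j(x_i)Y_i/\sigma_i^2$ are independent $N(\mu_j,1)$. The residuals $Y_i-\sum_jZ_j\phi_j(x_i)$ are independent of $Z$, with a law free of $\mu$. This is the model of Section A.2.

Suppose a snooping-proof $(m,L)$-band has $L<\lambda\sqrt{1-1/\rho}$. Then $C_j=C(h_j)$ is an $m$-procedure, and (5) gives $P_\mu(E(\mu))\ge1-\alpha$ for every $\mu$. This contradicts Lemma A.2. Hence, for large $u$,
$$L_m\ge\lambda\sqrt{1-1/\rho}\ge\lambda-2\kappa/\lambda\ge\sqrt{2u}+z_{1-\alpha}-\epsilon.\qquad∎$$

*Proof of Corollary 3.1.* By Lemma A.1, there are constants $u'\ge1$ and $L_0$ such that a snooping-proof $(m,L_0)$-band exists whenever $t\le\exp^{(2m)}u'$. Given $L\ge L_0$, Theorem 3.1 provides $u''\ge1$ such that $L_m>L$ whenever $t\ge\exp^{(2m)}u''$. The claim follows because $\log^*(\exp^{(2m)}u)=2m+\log^*u$ for $u\ge1$. ∎

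## Appendix B: Proof of Theorem 3.2

(i) Let $h\le h_1\le h_2$, $y_1\in S(h_1)$ and $y_2\in S(h_2)$. Comparing both points with $\hat\theta(h_1)$ gives
$$|y_1-y_2|\le(z(h_1)+K(h_1))\,se(h_1)\le2c\,se(h).$$
On the event (6), $\theta\in S(h^*)$, and $S(h^*)\subseteq C(h)$ for every $h\le h^*$.

(ii) Write $c_0=c_{1-\alpha}(t,k)$ and fix $h_0\in(1,t)$. Let $M_1$ and $M_2$ be the maxima of $|\mathbb H|$ on $[1,h_0]$ and $[h_0,t]$. The maximum over $[1,t]$ has a continuous distribution (AK, Appendix A), so $P(M_1<c_0,\ M_2<c_0)=1-\alpha$.

Distinct dilations of a nonzero, compactly supported kernel are not proportional. Hence $|r(h,h')|<1$ for $h\ne h'$. Moreover, each function $a\,r(\cdot,h')$ belongs to the Cameron–Martin space of $\mathbb H$, so every uniform neighborhood of it has positive probability.

Taking $h'=t$ and $a$ slightly above $c_0$ gives $P(M_1<c_0<M_2)>0$. Thus $P(M_1<c_0)>1-\alpha$, and for some $\delta>0$,
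$$P(M_1\le c_0-2\delta)\ge1-\alpha.$$
Taking $h'=1$ and $a$ slightly above $c_0$ gives $P(M_2<c_0<M_1<c_0+\delta)>0$. Thus, for some $c\in(c_0-\delta/2,c_0)$,
$$P(M_1\le c_0+\delta,\ M_2\le c)\ge1-\alpha.$$
On $[1,h_0]$, set $z=c_0-2\delta$ and $K=2c-z\ge c_0+\delta$. On $(h_0,t]$, set $z=K=c$. The first displayed event implies (6) for $h^*\le h_0$, and the second implies it for $h^*>h_0$.

(iii) Under either condition, $h\le h^*$. Normalize so that $\theta(f)=0$ and $v(h)=1$. For $h\le h'\le h^*$, every point of $S(h')$ is at most
$$B(v(h'))+z\sqrt{v(h')}\le B(v(h'))+z\,(1+v(h'))/2.$$
If there are bandwidths $h'>h^*$, every point of $S(h')$ is at most $B(v(h^*))+K\sqrt{v(h^*)}\le B(v(h^*))+z/2$. So $C(h)$ lies below
$$U=\sup_{0\le s\le1}\Big\{B(s)+\frac{z(1+s)}2\Big\}=B(1)+z+\sup_{0\le s\le1}\Big\{B(1-s)-B(1)-\frac{zs}2\Big\}.$$
The all-time supremum of a Brownian motion with drift $-z/2$ is exponential with mean $1/z$. Hence $EU\le z+1/z$. The same argument applied to $-B$ bounds $C(h)$ from below. ∎
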